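# Filled In but Not Fooled: Learnability Under Imputation Without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incomplete training sets are usually imputed and then passed to an algorithm designed for complete data. Campagner proposed *noise risk stability* as the condition under which this practice is sound, stating that it is sufficient and, under uniform convergence, necessary. Necessity in general, the relation with replace-one stability, and matching lower bounds were left open. We address these questions for bounded losses, without uniform convergence, through three contributions: 1) we prove that noise risk stability is necessary whenever the learner generalizes on complete data, that it is *not* sufficient in general, and that together with replace-one stability it characterizes learnability under imputation with vanishing excess risk; 2) for compact model classes, we show that replace-one stability can be dropped, and that every model has a mixture surrogate obeying a Lipschitz-type bound; 3) for compact classes and imputers fitted on separate data, we determine the minimax error, up to universal constants, at every sample size and noise level.

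**Keywords:** Imputation · Missing Data · Learnability · Stability · Minimax Rates

## 1 Introduction

A model trained on imputed data is fitted to one distribution and judged on another. It is therefore important to know when a small imputation error has only a small effect on the model, and on the reliability of its training error.

Much of the theory concerns consistency [12] or specific models, such as linear regression [1] and halfspaces under random erasures [11]. For general model classes, the closest work is that of Campagner [5], who defined learnability under imputation and related it to noise risk stability. The necessity half of that result requires uniform convergence, which fails in many learnable problems [15], and the quantitative half gives only an upper bound.

Related questions arise in robust statistics. Lee and Raginsky [13] bound Wasserstein-robust risks through the metric entropy of the class, and hence through uniform convergence. Moduli of continuity give lower bounds under contamination [7], including Wasserstein contamination [6, 14]. Blanc and Valiant [3] show that subsampling neutralizes sample-dependent corruptions, at a polynomial cost in the sample size. These works do not characterize which learning problems tolerate imputation.

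In this article we provide three main contributions. First, we characterize learnability under imputation with vanishing excess risk for every bounded loss (Theorem 1). In doing so we remove uniform convergence from the necessity half of [5, Theorem 1], and show that its sufficiency half needs an extra hypothesis (Proposition 1). Second, we show that compactness of the class is such a hypothesis (Theorem 2), and describe the structure that noise risk stability forces on compact classes (Theorem 3). Finally, we derive matching upper and lower bounds on the optimal error (Theorem 4). All proofs are given after the Conclusion.

## 2 Background and Mathematical Notation

Let $X$ be a Borel subset of a $d$-dimensional normed space. Let the target space $Y$ and the model class $\mathcal H$ be standard Borel spaces, and let $l:X\times Y\times\mathcal H\to[0,1]$ be a Borel loss. We write $z=(x,y)$. Learning algorithms take values in $\mathcal H$, may be randomized, and are universally measurable. For a distribution $P$ on $X\times Y$, let
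$$R_P(h)=\mathbb E_{z\sim P}\,l(z,h),\qquad \Phi(P)=\inf_{h\in\mathcal H}R_P(h).$$
We identify a sample with its empirical distribution. For a probability measure $\mu$ on $\mathcal H$, the symbols $l(z,\mu)$ and $R_P(\mu)$ denote averages over $h\sim\mu$.

Samples $S=((x_i,y_i))_{i\le m}$ and $T=((x_i',y_i))_{i\le m}$ with the same labels are *aligned*, and we set $\rho(S,T)=\frac1m\sum_i\|x_i-x_i'\|$. A *corruption mechanism* represents masking followed by imputation. It is any randomized map from $S\sim\mathcal D^m$ to an aligned $T$ that commutes, in law, with permutations of the rows. Its *noise* is $\mathbb E\rho(S,T)$. In [5] the noise bound may fail on an event of probability $\delta$. Leaving $S$ unchanged on that event reduces this case to ours, at a cost of $\delta$ in probability.

A mechanism is *pointwise* if it applies one fixed randomized map independently to each row. Any row-wise imputer is pointwise conditionally on having been fitted on a separate part of the data.

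On complete data, define
$$\mathrm{gen}_A(m)=\sup_{\mathcal D}\mathbb E|R_{\mathcal D}(A(S))-R_S(A(S))|,\qquad \mathrm{erm}_A(m)=\sup_{\mathcal D}\mathbb E[R_S(A(S))-\Phi(S)].$$
As in [5], $\mathcal A_{\mathcal H}$ is the set of algorithms with $\mathrm{gen}_A(m)\to0$. An algorithm is an *asymptotic empirical risk minimizer* (AERM) if $\mathrm{erm}_A(m)\to0$. *Uniform convergence* means that $u(m)=\sup_{\mathcal D}\mathbb E\sup_h|R_{\mathcal D}(h)-R_S(h)|\to0$.

Following [15], $A$ is *replace-one (RO) stable* if there is $\beta_A(m)\to0$ such that, for all $S$, $v$ and $z$,
$$\frac1m\sum_{i=1}^m\big|\mathbb E\,l(z,A(S^{i\leftarrow v}))-\mathbb E\,l(z,A(S))\big|\le\beta_A(m).$$
Here $S^{i\leftarrow v}$ is $S$ with row $i$ replaced by $v$, and the expectations are over the randomness of $A$. The test point $z$ need not equal $v$.

Finally, $\mathcal H$ is *compact* if it is a compact metrizable space and each $l(z,\cdot)$ is lower semicontinuous. This requires no regularity in $x$, and it does not imply uniform convergence (Section 6).

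## 3 Learnability with Missing Data Beyond Uniform Convergence

Let $h=A(T)$. Taking suprema over all $\mathcal D$ and all mechanisms with noise at most $\epsilon$, define
$$\mathrm{gap}_A(m,\epsilon)=\sup\mathbb E[R_{\mathcal D}(h)-R_T(h)]_+,\qquad \mathrm{nrs}_A(m,\epsilon)=\sup\mathbb E[R_S(h)-R_T(h)]_+,$$
$$\mathrm{err}_A(m,\epsilon)=\sup\mathbb E\Big[|R_{\mathcal D}(h)-R_T(h)|+\big(R_{\mathcal D}(h)-\Phi(\mathcal D)\big)+\big(R_T(h)-\Phi(T)\big)\Big].$$
For each of these functions $f$, write $f(\infty,\epsilon)=\limsup_m f(m,\epsilon)$. We say that $f$ *vanishes* if $f(\infty,\epsilon)\to0$ as $\epsilon\downarrow0$.

**Definition 1** ([5]). *$\mathcal H$ is* learnable under imputation *through $A$ if $\mathrm{gap}_A$ vanishes. An algorithm $A$ is* noise risk stable *(NRS) if $\mathrm{nrs}_A$ vanishes.*

The definitions in [5] are stated with high probability. For bounded losses, convergence in probability and in mean are equivalent.

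Definition 1 is met by any class that contains a model with constant loss, so it does not ensure that a good model is found. In [5] this further conclusion is drawn from uniform convergence. Without that assumption it has to be required explicitly.

**Definition 2.** *$\mathcal H$ is* strictly learnable under imputation *if $\mathrm{err}_A$ vanishes for some $A$.*

Theorem 1 of [5] states that $\mathcal H$ is learnable under imputation if $\mathcal A_{\mathcal H}$ contains an NRS algorithm, and that the converse holds under uniform convergence. When uniform convergence holds, both halves are valid, because $|\mathrm{gap}_A-\mathrm{nrs}_A|\le u(m)$. We first show what can fail otherwise.

**Proposition 1.** *Let $X=Y=[0,1]$.*

*(a) There is a class with an exact empirical risk minimizer $A$ satisfying $\mathrm{gen}_A(m)\le\frac1{m+1}$ and $\mathrm{nrs}_A\equiv0$, for which $\mathrm{gap}_B(m,\epsilon)=1$ for every algorithm $B$, every $m$ and every $\epsilon>0$.*

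*(b) There is a class that is learnable under imputation through an algorithm outside $\mathcal A_{\mathcal H}$, for which no algorithm in $\mathcal A_{\mathcal H}$ is NRS.*

*Both failures occur under constant imputation.*

Part (a) shows that the sufficiency statement of [5] does not hold in its stated generality. Part (b) shows that the necessity question must be asked of learners that generalize on complete data, as all learners do under uniform convergence. We can now state our main result.

**Theorem 1.** *Let $\mathcal H$ be any model class.*

*(a) Let $A\in\mathcal A_{\mathcal H}$, and let $B$ run $A$ on the first $k=\lceil m^{1/3}\rceil$ rows. Then $B\in\mathcal A_{\mathcal H}$, $B$ is RO stable, $B$ is an AERM if $A$ is, and for all $\epsilon>0$*
$$\mathrm{nrs}_B(m,\epsilon)\le2\,\mathrm{gap}_A(k,\epsilon)+\mathrm{gen}_A(k)+k^2/m.$$
*In particular, if $\mathcal H$ is learnable under imputation through some $A\in\mathcal A_{\mathcal H}$, then $\mathcal A_{\mathcal H}$ contains an NRS algorithm.*

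*(b) If $A$ is an RO stable AERM, there is a single algorithm $B$ such that $\mathrm{err}_B(\infty,\epsilon)\le18\,\mathrm{nrs}_A(\infty,\epsilon)$ for all $\epsilon>0$.*

*Consequently, $\mathcal H$ is strictly learnable under imputation if and only if some AERM is both RO stable and NRS.*

Part (a) answers the question on necessity raised in [5], and $B$ is deterministic whenever $A$ is. A finite-sample form of (b) is given by Lemma 1 in the proofs.

The theorem also clarifies how the two notions of stability interact: they must hold for the *same* algorithm. The class in Proposition 1(a) has an NRS AERM and, by Theorem 1(a), an RO stable AERM, yet no AERM has both properties. For compact classes this cannot happen.

**Theorem 2.** *For a compact class $\mathcal H$, the following are equivalent:*

1. *$\mathcal H$ is strictly learnable under imputation;*
2. *$\mathcal A_{\mathcal H}$ contains an NRS AERM;*
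3. *$\mathcal A_{\mathcal H}$ contains an AERM, and some AERM, possibly a different one, is NRS.*

## 4 Noise Risk Stable Classes Have Lipschitz Surrogates

In [5, Theorem 2], noise risk stability is derived from Lipschitz continuity of the loss in $x$. We now prove a form of converse. It involves the sensitivity of the optimal training risk,
$$\omega(\epsilon)=\sup\{\Phi(S)-\Phi(T):\ S,T\text{ aligned samples of any size},\ \rho(S,T)\le\epsilon\},$$
which does not refer to any algorithm.

**Theorem 3.** *Let $\mathcal H$ be compact and $a,\lambda\ge0$. The following are equivalent:*

1. *$\Phi(S)\le\Phi(T)+a+\lambda\rho(S,T)$ for all aligned $S,T$;*
2. *there is a universally measurable map $h\mapsto\mu_h$, from $\mathcal H$ to probability measures on $\mathcal H$, such that*
$$l(x,y,\mu_h)\le l(x',y,h)+a+\lambda\|x-x'\|\qquad\text{for all }h,x,x',y.\tag{1}$$

*For each $\epsilon>0$, both hold with $a=\omega(\epsilon)$ and $\lambda=\omega(\epsilon)/\epsilon$. Moreover, $\omega(\epsilon)\le\mathrm{nrs}_A(\infty,\epsilon)$ for every AERM $A$.*

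With this choice of $a$ and $\lambda$, we call $\mu_h$ the *$\epsilon$-surrogate* of $h$. The function $\inf_{x'}\{l(x',y,h)+\lambda\|x-x'\|\}$ is $\lambda$-Lipschitz in $x$ and lies below the loss of $h$. By Eq. (1), the loss of the surrogate exceeds it by at most $a$. So a single NRS AERM forces *every* model, however irregular, to have a robust replacement.

Such envelopes are familiar from Wasserstein duality [9, 13], and related minimax theorems are known for adversarial risks [8]. The passage from optimal risks to pointwise domination follows the classical separation argument for comparing experiments [2]. Here it yields a guarantee with no complexity term for $\mathcal H$.

**Corollary 1.** *Let $\mathcal H$ be compact. Suppose that on complete data, for every distribution, the generalization gap of $A$ is at most $\epsilon_L(m,\delta)$ with probability $1-\delta$. Then, for every pointwise mechanism with noise at most $\epsilon$, the $\epsilon$-surrogate satisfies, with probability $1-\delta$,*
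$$R_{\mathcal D}(\mu_{A(T)})\le R_T(A(T))+\epsilon_L(m,\delta)+2\omega(\epsilon).$$

This bound has the form proposed in [5], but $A$ need not be NRS. Its noise term is at most twice the best asymptotic NRS rate of any AERM.

## 5 Characterizing the Optimal Error

Let $\mathcal E(m,\epsilon)=\inf_A\mathrm{err}_A(m,\epsilon)$, and define $\mathcal E^{\rm pw}(m,\epsilon)$ in the same way using only pointwise mechanisms. Thus $\mathcal E(m,0)$ is the optimal error on complete data.

**Theorem 4.** *Let $\mathcal H$ be compact. For all $m\ge1$ and $\epsilon>0$,*
$$\max\{\mathcal E(m,0),\,\omega(\epsilon)\}\ \le\ \mathcal E^{\rm pw}(m,\epsilon)\ \le\ 3\,\mathcal E(m,0)+12\,\omega(\epsilon).\tag{2}$$
*For arbitrary mechanisms, the same lower bound holds, and*
$$\mathcal E(m,\epsilon)\le27\,\omega(\epsilon)+\min_{1\le k\le m}\Big\{9\,\mathcal E(k,0)+7\sqrt{dk/m}\Big\},\tag{3}$$
$$\mathcal E(m,\epsilon)\le3\,u(m)+12\,\omega(\epsilon).\tag{4}$$
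*The lower bounds do not need compactness. Moreover, every algorithm $A$ satisfies $\mathrm{gap}_A(m,\epsilon)\ge\omega(\epsilon)-\mathrm{erm}_A(m)$.*

Eq. (2) gives matching bounds, as asked for in [5]:
$$\mathcal E^{\rm pw}(m,\epsilon)=\Theta\big(\mathcal E(m,0)+\omega(\epsilon)\big).$$
The constants do not depend on the class or on the dimension, and the sample size is the same on both sides.

For imputers fitted on the training sample itself, the result is weaker. If $\mathcal E(m,0)\to0$, Eq. (3) shows that the limiting error is still $\Theta(\omega(\epsilon))$, but we do not claim that its dependence on $m$ is optimal. Note also that the algorithms in Theorem 4 use the value of $\epsilon$, while those in Theorems 1 and 2 do not.

## 6 Illustrative Examples

*Linear models.* Let $X$ be the Euclidean unit ball, $\mathcal H$ the ball of radius $L$, $Y=\{\pm1\}$, and $l=\min\{1,[1-y\langle h,x\rangle]_+\}$. Lipschitz continuity gives $\omega(\epsilon)\le\min\{1,L\epsilon\}$. For $\epsilon\le1$ and a unit vector $e$, the samples $S=((0,1))$ and $T=((\epsilon e,1))$ give equality. By Theorem 4, the term $L\epsilon$ obtained in [5, Theorem 2] is unavoidable for AERMs when $L\epsilon\le1$.

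*Convex problems.* Let $\mathcal H$ be the unit ball of a separable Hilbert space, and let $l$ be convex and 1-Lipschitz in $h$. This class is compact in the weak topology. Uniform convergence can fail, but regularized empirical risk minimization gives $\mathcal E(m,0)=O(m^{-1/2})$ [15]. Hence
$$\omega(\epsilon)\le\mathcal E^{\rm pw}(m,\epsilon)\le12\,\omega(\epsilon)+O(m^{-1/2}),$$
whatever the dependence of $l$ on $x$. By Jensen's inequality, each surrogate can be replaced by its barycenter.

*Knowing the noise level.* Let $X=\mathcal H=[0,1]$ with a single label. Let $l(x,h)=\min\{1,h+x/h\}$ for $h>0$ and $l(x,0)=\mathbb 1[x>0]$. This class is compact, and it has uniform convergence because its losses are monotone in $x$.

Fix $\epsilon\le1/4$. The map $h\mapsto\max\{h,\sqrt\epsilon\}$ satisfies Eq. (1) with $a=\sqrt\epsilon$ and $\lambda=1/\sqrt\epsilon$. Together with the samples $S=(\epsilon)$ and $T=(0)$, this gives $\omega(\epsilon)=2\sqrt\epsilon$, so the limiting minimax error is $\Theta(\sqrt\epsilon)$. However, on all-zero samples any AERM returns $h\to0$ in mean, and $l(\epsilon,h)=1$ for $h\le\epsilon$. Thus no AERM is NRS. Theorem 4 therefore applies beyond noise risk stability, and its use of $\epsilon$ cannot be avoided in general.

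## 7 Conclusion

We characterized strict learnability under imputation for all bounded losses by the joint presence of noise risk stability and replace-one stability. For compact classes, we showed that the cost of imputation is, up to constants, the modulus of continuity of the optimal training risk. Two questions remain open: the optimal finite-sample rate when the imputer is fitted on the training sample and uniform convergence fails, and the efficient computation of surrogates, whose existence we prove non-constructively.

## Proofs

### Preliminaries

We use four elementary facts.

**(F1) Resampling.** Let $S,T$ be aligned and let $I$ be a tuple of independent uniform indices. Then $S_I$ and $T_I$ are i.i.d. samples from $S$ and $T$, respectively. Their joint law is that of a pointwise mechanism with noise $\rho(S,T)$: given $z$, choose uniformly an $i$ with $z_i=z$ and return $z_i'$.

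**(F2) Scaling.** For $f\in\{\mathrm{gap}_A,\mathrm{nrs}_A\}$, we have $f(m,s)\le(1+s/\epsilon)f(m,\epsilon)$. For $s\le\epsilon$ this is monotonicity. For $s>\epsilon$, apply a mechanism of noise at most $s$ with probability $\epsilon/s$, and the identity otherwise. The result has noise at most $\epsilon$, and the integrand is nonnegative.

**(F3) Decomposition.** By the triangle inequality, the integrand of $\mathrm{err}$ is at least $|\Phi(\mathcal D)-\Phi(T)|$ and at most
$$2\big(R_{\mathcal D}(h)-\Phi(\mathcal D)\big)+2\big(R_T(h)-\Phi(T)\big)+|\Phi(\mathcal D)-\Phi(T)|.\tag{5}$$
Also $\mathbb E\Phi(S)\le\Phi(\mathcal D)$ for $S\sim\mathcal D^m$. So on complete data the expected excess risk of $A$ is at most $\mathrm{gen}_A+\mathrm{erm}_A$, and $\mathrm{err}_A(m,0)\to0$ exactly when $A$ is an AERM in $\mathcal A_{\mathcal H}$.

**(F4) Large resamples.** If $A$ is an AERM, $S,T$ are aligned, and $I$ has length $n$, then
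$$\limsup_{n\to\infty}\mathbb E R_S(A(T_I))\le\Phi(T)+\mathrm{nrs}_A(\infty,\rho(S,T)).$$
Indeed, (F1) and (F3) give $\mathbb E R_{S_I}(A(T_I))\le\Phi(T)+\mathrm{erm}_A(n)+\mathrm{nrs}_A(n,\rho(S,T))$. Since $S$ is finite, $\mathbb E\sup_h|R_{S_I}(h)-R_S(h)|\to0$.

### Proof of Proposition 1

For $s\in[0,1]$, let $\mathcal D_s$ have $x=s$ and $y$ uniform. Suppose the feature is always missing and is imputed by $0$. The noise is $s$, and $T\sim\mathcal D_0^m$ for every $s$.

(a) Models are pairs $(F,t)$, with $F\subset[0,1]$ finite and $t\in(0,1]$. The loss is
$$l(x,y,(F,t))=\mathbb 1[\,0<x<t\ \text{ and }\ y\notin F\,].$$
Let $A$ return the set of labels of its input and the smallest positive feature in it, or $t=1$ if there is none. This model has zero risk on every sample aligned with the input. So $A$ is an empirical risk minimizer and $\mathrm{nrs}_A\equiv0$.

On complete data, a fresh point incurs a loss only if its feature is positive and strictly below all positive training features. At most one of $m+1$ points can have this property relative to the others. By exchangeability, $\mathrm{gen}_A(m)\le1/(m+1)$.

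Now let $B$ be any algorithm and $(F,t)=B(T)$ with $T\sim\mathcal D_0^m$. Then $R_T(F,t)=0$, while $R_{\mathcal D_s}(F,t)=\mathbb 1[s<t]$ for $s>0$. Hence $\mathrm{gap}_B(m,\epsilon)\ge\lim_{s\downarrow0}\Pr(t>s)=1$.

(b) Models are finite sets $F$, with $l(x,y,F)=\mathbb 1[x>0\text{ or }y\in F]$. The algorithm returning the labels of its input has training risk $1$, so its gap is $0$. Every model has risk $0$ under $\mathcal D_0$. Thus, for any $B$, the mechanism above gives $\mathbb ER_T(B(T))\le\mathrm{gen}_B(m)$, while $R_S(B(T))=1$ for $s>0$. So $\mathrm{nrs}_B(m,\epsilon)\ge1-\mathrm{gen}_B(m)$. ∎

### A transfer lemma

We say that $A$ *transfers with parameters* $(k,a,\lambda)$ if, for all aligned $S,T$ and for $k$ independent uniform indices $I$,
$$\mathbb E R_S(A(T_I))\le\Phi(T)+a+\lambda\rho(S,T).\tag{6}$$
Since the left side is at least $\Phi(S)$, this implies
$$|\Phi(S)-\Phi(T)|\le a+\lambda\rho(S,T).\tag{7}$$

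For $\tau>0$, let $N$ be a maximal $\tau$-separated subset of $X$. It is countable. Let $Q$ send each $x$ to a nearest point of $N$, breaking ties by a fixed enumeration, so that $\|Qx-x\|\le\tau$. The next lemma combines subsampling, as in [3], with an information bound in the style of [16].

**Lemma 1.** *Suppose $A$ transfers with parameters $(k,a,\lambda)$, where $1\le k\le m$. Then $B(T)=A((QT)_I)$ satisfies, for every $\epsilon>0$,*
$$\mathrm{err}_B(m,\epsilon)\le9c+5\sigma,\qquad c=a+\lambda(\epsilon+\tau),\quad\sigma=\sqrt{\frac{dk\log(4+2\epsilon/\tau)}m}.$$

*Proof.* Let $h=B(T)$. We first show that
$$\mathbb E[R_{\mathcal D}(h)-R_S(h)]\le2\sigma.\tag{8}$$

By comparing volumes, at most $(1+2t)^d$ points of $N$ lie within distance $t\tau$ of any $x$. So the $n$-th closest point $q$ satisfies $(2+2\|q-x\|/\tau)^d\ge n+1$. The weights $p_x(q)=(2+2\|q-x\|/\tau)^{-2d}$ therefore sum to at most $1$ over $q\in N$.

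Let $V$ be the set of indices occurring in $I$. Condition on $I$, on the random seed of $A$, and on $(z_i)_{i\in V}$. The other rows of $S$ remain i.i.d. from $\mathcal D$. Since labels are unchanged, $h=h_{\hat q}$ is now a function of $\hat q=(Qx_i')_{i\in V}$ alone. For $q\in N^V$, put
$$Z_q=\sum_{i\notin V}\big(R_{\mathcal D}(h_q)-l(z_i,h_q)\big),\qquad p(q)=\prod_{i\in V}p_{x_i}(q_i).$$
For $\theta>0$, Hoeffding's lemma gives
$$\mathbb E\big[p(\hat q)e^{\theta Z_{\hat q}}\big]\le\sum_qp(q)\,\mathbb Ee^{\theta Z_q}\le e^{\theta^2m/8}.$$
Removing the conditioning and applying Jensen's inequality,
$$\theta\,\mathbb EZ_{\hat q}\le\theta^2m/8+\mathbb E\log(1/p(\hat q)).$$
We have $\|Qx_i'-x_i\|\le\tau+\|x_i'-x_i\|$, and $I$ is independent of $(S,T)$. Concavity of the logarithm then gives
$$\mathbb E\log(1/p(\hat q))\le2dk\log(4+2\epsilon/\tau)=2m\sigma^2.$$
With $\theta=4\sigma$ we get $\mathbb EZ_{\hat q}\le m\sigma$. The rows in $V$ contribute at most $k/m\le\sigma$, which proves Eq. (8).

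Next, $\mathbb E\rho(S,QT)\le\epsilon+\tau$ and $\rho(T,QT)\le\tau$. So Eqs. (6) and (7) give
$$\mathbb ER_S(h)\le\mathbb E\Phi(S)+2c,\qquad\mathbb ER_T(h)\le\mathbb E\Phi(T)+2c,\qquad\mathbb E|\Phi(S)-\Phi(T)|\le c.$$
Let $\Delta=\Phi(\mathcal D)-\mathbb E\Phi(S)\ge0$. By Eq. (8),
$$\mathbb E[R_{\mathcal D}(h)-\Phi(\mathcal D)]+\Delta\le2c+2\sigma.$$
Every fixed model $g$ has $\mathbb E[R_S(g)-R_{\mathcal D}(g)]_+\le1/(4\sqrt m)$. Letting $R_{\mathcal D}(g)\downarrow\Phi(\mathcal D)$, we obtain
$$\mathbb E|\Phi(S)-\Phi(\mathcal D)|=\Delta+2\,\mathbb E[\Phi(S)-\Phi(\mathcal D)]_+\le\Delta+\sigma.$$
The expectation of (5) is thus at most $2(2c+2\sigma)+4c+c+\sigma=9c+5\sigma$. ∎

### Proof of Theorem 1

(a) The subsampling device comes from [15]. Rows after the $k$-th do not affect $B$. Hence $\beta_B(m)\le k/m$ and $\mathrm{gen}_B(m)\le k/m+1/(2\sqrt m)$.

The pairs $(z_i,z_i')$ are exchangeable. So in computing the expectation of $[R_S(B(T))-R_T(B(T))]_+$ we may replace the first $k$ indices by $k$ random distinct indices. At a cost of at most $k^2/m$, we may replace these in turn by independent uniform indices $I$. Let $h=A(T_I)$. Conditionally on $(S,T)$, (F1) and (F2) give
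$$\begin{aligned}\mathbb E[R_S(h)-R_T(h)]_+&\le\mathbb E[R_S(h)-R_{T_I}(h)]_++\mathbb E|R_{T_I}(h)-R_T(h)|\\&\le\big(1+\rho(S,T)/\epsilon\big)\,\mathrm{gap}_A(k,\epsilon)+\mathrm{gen}_A(k).\end{aligned}$$
Averaging over $(S,T)$ proves the stated bound. The same replacement on complete data, together with (F3), gives $\mathrm{erm}_B(m)\le\mathrm{gen}_A(k)+\mathrm{erm}_A(k)+k^2/m$.

(b) Let $S,T$ be aligned, let $I_1,\dots,I_k,j$ be independent uniform indices, and let $h=A(T_I)$. Exchanging $I_i$ and $j$, as in the usual replace-one argument [4], gives
$$\mathbb E\,l(z_{I_i},h)=\mathbb E\,l\big(z_j,A(T_I^{\,i\leftarrow z_j'})\big).$$
Also $\mathbb ER_S(h)=\mathbb E\,l(z_j,h)$. Averaging over $i$ and using RO stability, $\mathbb ER_S(h)\le\mathbb ER_{S_I}(h)+\beta_A(k)$. By (F1)–(F3),
$$\mathbb ER_S(h)\le\Phi(T)+\mathrm{erm}_A(k)+\beta_A(k)+\big(1+\rho(S,T)/\epsilon\big)\,\mathrm{nrs}_A(k,\epsilon).$$
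So, for every $\epsilon>0$, $A$ transfers with $a=\mathrm{erm}_A(k)+\beta_A(k)+\mathrm{nrs}_A(k,\epsilon)$ and $\lambda=\mathrm{nrs}_A(k,\epsilon)/\epsilon$.

Apply Lemma 1 with $k=\lceil\sqrt m\rceil$ and $\tau=1/m$. The resulting $B$ does not depend on $\epsilon$. As $m\to\infty$, we have $\sigma\to0$ and $\limsup c\le2\,\mathrm{nrs}_A(\infty,\epsilon)$, which proves (b).

For the final equivalence, sufficiency is (b). Conversely, if $\mathrm{err}_A$ vanishes, then $A$ is an AERM in $\mathcal A_{\mathcal H}$ and $\mathrm{gap}_A$ vanishes, so (a) applies. ∎

### A domination lemma

We use two results from descriptive set theory. First, a Borel subset of a product of Polish spaces whose sections are compact has a Borel projection [10, Theorem 18.18]. Second, a map $\Gamma$ into the nonempty closed subsets of a Polish space has a measurable selector if $\{h:\Gamma(h)\cap U\ne\emptyset\}$ is measurable for every open $U$ [10, Theorem 12.13].

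**Lemma 2.** *Let $\mathcal H$ be compact, let $w_1,\dots,w_J>0$ sum to $1$, and let $a,\lambda_1,\dots,\lambda_J\ge0$. Suppose that, for all mutually aligned $T,S_1,\dots,S_J$,*
$$\inf_{g\in\mathcal H}\sum_jw_j\big[R_{S_j}(g)-\lambda_j\rho(S_j,T)\big]\le\Phi(T)+a.\tag{9}$$
*Then there is a universally measurable map $h\mapsto\mu_h$ such that, for all $h$ and all $t=(y,x',x_1,\dots,x_J)$,*
$$\sum_jw_j\big[l(x_j,y,\mu_h)-\lambda_j\|x_j-x'\|\big]\le l(x',y,h)+a.\tag{10}$$

*Proof.* Let $M$ be the space of probability measures on $\mathcal H$ with the weak topology. It is compact and metrizable. Let $G(t,h,\mu)$ be the left side of Eq. (10) minus the right side, with $\mu$ in place of $\mu_h$. The function $G$ is Borel, and it is affine and lower semicontinuous in $\mu$. Hence
$$\Gamma(h)=\{\mu\in M:\ G(t,h,\mu)\le0\text{ for all }t\}$$
is closed.

Suppose $\Gamma(h)$ is empty. Then the open sets $\{\mu:G(t,h,\mu)>\eta\}$, over all $t$ and all $\eta>0$, cover $M$. By compactness there are $t_1,\dots,t_n$ and $\eta>0$ with $\max_iG(t_i,h,\mu)>\eta$ for all $\mu$. The bounded convex set $\{(G(t_i,h,\mu))_{i\le n}:\mu\in M\}$ is thus disjoint from $(-\infty,\eta]^n$. Separating the two sets gives a probability vector $p$ with
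$$\sum_ip_iG(t_i,h,\mu)\ge\eta\qquad\text{for all }\mu\in M.$$
By boundedness, we may take $p$ rational after replacing $\eta$ by $\eta/2$. Repeating each $t_i$ in proportion to $p_i$ produces aligned samples $T,S_1,\dots,S_J$. For these, the left side of Eq. (9) is at least $R_T(h)+a+\eta/2$, a contradiction. So $\Gamma(h)\neq\emptyset$.

It remains to select $\mu_h\in\Gamma(h)$ measurably. Let $K\subseteq M$ be closed. By compactness, $\Gamma(h)\cap K=\emptyset$ exactly when
$$\{\mu\in K:\ \max_{i\le n}G(t_i,h,\mu)\le0\}=\emptyset$$
for some $n$ and some $t_1,\dots,t_n$. For fixed $n$, this is a Borel condition on $(h,t_1,\dots,t_n)$, by the first quoted result. So $\{h:\Gamma(h)\cap K=\emptyset\}$ is analytic, hence universally measurable. Open subsets of $M$ are countable unions of closed sets, so the second quoted result gives a universally measurable selector. ∎

### Proof of Theorem 2

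Theorem 1(a) gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Assume 3. Let $A\in\mathcal A_{\mathcal H}$ be an AERM and let $A'$ be an NRS AERM. The algorithm we construct must not depend on the noise level, so we treat several levels at once.

Choose $\epsilon_j>0$ with $\mathrm{nrs}_{A'}(\infty,\epsilon_j)\le4^{-j}$, and let $\lambda_j=4^{-j}/\epsilon_j$. For $J\ge1$, put $W=2^{J+1}-2$ and $w_j=2^j/W$ for $1\le j\le J$. Given aligned $T,S_1,\dots,S_J$, (F4) and (F2) give
$$\limsup_{n\to\infty}\mathbb ER_{S_j}(A'(T_I))\le\Phi(T)+4^{-j}+\lambda_j\rho(S_j,T).$$
The random model $A'(T_I)$ is the same for all $j$, and $\sum_jw_j4^{-j}\le1/W$. Taking the weighted sum therefore proves Eq. (9) with $a=1/W$. Let $\mu_h$ be given by Lemma 2.

Fix $j\le J$ and aligned $S,T$. In Eq. (10), take $x'$ from a row of $T$, take $x_j$ from the same row of $S$, and set $x_i=x'$ for $i\ne j$. Averaging over rows,
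$$w_j\big[R_S(\mu_h)-\lambda_j\rho(S,T)\big]+(1-w_j)R_T(\mu_h)\le R_T(h)+1/W.$$
Since $R_T(\mu_h)\ge\Phi(T)$, it follows that
$$R_S(\mu_h)\le\Phi(T)+\lambda_j\rho(S,T)+2^{-j}\Big(1+W\big(R_T(h)-\Phi(T)\big)\Big).$$

For $h=A(T_I)$ with $I$ of length $k$, we have $\mathbb E[R_T(h)-\Phi(T)]\le\mathrm{err}_A(k,0)$, which tends to $0$. Let $J=J(k)\to\infty$ slowly enough that $W\,\mathrm{err}_A(k,0)\le1$ for all large $k$. The algorithm that runs $A$ and then samples from $\mu_h$ transfers with parameters $(k,2^{1-j},\lambda_j)$, simultaneously for all $j\le J(k)$.

Lemma 1, with $k=\lceil\sqrt m\rceil$ and $\tau=1/m$, now yields a single algorithm $B$ with
$$\mathrm{err}_B(\infty,\epsilon_j)\le9\,(2^{1-j}+4^{-j})\qquad\text{for every }j.$$
As $\mathrm{err}_B$ is nondecreasing in $\epsilon$, it vanishes. ∎

### Proof of Theorem 3 and Corollary 1

The implication $1\Rightarrow2$ is Lemma 2 with $J=1$. For $2\Rightarrow1$, average Eq. (1) over rows, use $\Phi(S)\le R_S(\mu_h)$, and take the infimum over $h$.

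Let $S\neq T$ be aligned and $n=\lceil\rho(S,T)/\epsilon\rceil$. Let $U_i$ consist of $i$ copies of $S$ followed by $n-i$ copies of $T$. Then $\rho(U_{i+1},U_i)\le\epsilon$, so
$$\Phi(S)-\Phi(T)=\Phi(U_n)-\Phi(U_0)\le n\,\omega(\epsilon)\le\big(1+\rho(S,T)/\epsilon\big)\,\omega(\epsilon).$$
This is condition 1 with the stated parameters. The inequality $\omega(\epsilon)\le\mathrm{nrs}_A(\infty,\epsilon)$ follows from (F4), whose left side is at least $\Phi(S)$.

For the corollary, let $\mathcal D'$ be the law of an imputed row, so that $T\sim\mathcal D'^m$. Integrating Eq. (1) against the joint law of a row and its imputation gives
$$R_{\mathcal D}(\mu_h)\le R_{\mathcal D'}(h)+2\omega(\epsilon)\qquad\text{for all }h.\tag{11}$$
It remains to apply the guarantee of $A$ to $\mathcal D'$. ∎

### Proof of Theorem 4

Write $\omega=\omega(\epsilon)$, and let $\mu_h$ denote the $\epsilon$-surrogate.

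*Lower bounds.* The identity is a pointwise mechanism, so $\mathcal E^{\rm pw}(m,\epsilon)\ge\mathcal E(m,0)$. Next, let $\rho(S,T)\le\epsilon$. Take $\mathcal D=S$ and the mechanism in (F1), so that any algorithm $A$ returns $h=A(T_I)$. Then
$$\mathbb E[R_{\mathcal D}(h)-R_{T_I}(h)]+\mathbb E[R_{T_I}(h)-\Phi(T_I)]\ge\Phi(S)-\mathbb E\Phi(T_I)\ge\Phi(S)-\Phi(T).$$
Taking the supremum over $S,T$ gives both $\mathcal E^{\rm pw}(m,\epsilon)\ge\omega$ and $\mathrm{gap}_A(m,\epsilon)+\mathrm{erm}_A(m)\ge\omega$. Finally, $\mathcal E\ge\mathcal E^{\rm pw}$ by definition.

*Upper bound in Eq. (2).* Take any $A$ and let $e=\mathrm{err}_A(m,0)$. Compute $h=A(T)$ and return $g\sim\mu_h$. Eq. (11) also holds with $\mathcal D$ and $\mathcal D'$ exchanged, so $|\Phi(\mathcal D)-\Phi(\mathcal D')|\le2\omega$. Eq. (1) with $x=x'$ gives $R_T(\mu_h)\le R_T(h)+\omega$. Using (F3) for the last line,
$$\begin{aligned}\mathbb E[R_{\mathcal D}(g)-\Phi(\mathcal D)]&\le\mathbb E[R_{\mathcal D'}(h)-\Phi(\mathcal D')]+4\omega,\\ \mathbb E[R_T(g)-\Phi(T)]&\le\mathbb E[R_T(h)-\Phi(T)]+\omega,\\ \mathbb E|\Phi(\mathcal D)-\Phi(T)|&\le e+2\omega.\end{aligned}$$
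Since $T\sim\mathcal D'^m$, the two expectations on the right sum to at most $e$. The expectation of (5) is therefore at most $3e+12\omega$. Take the infimum over $A$.

*Eq. (3).* By Eq. (1), the algorithm that runs $A$ on $k$ points and samples from the surrogate transfers with $a=\mathrm{err}_A(k,0)+\omega$ and $\lambda=\omega/\epsilon$. Lemma 1 with $\tau=\epsilon$ has $c=\mathrm{err}_A(k,0)+3\omega$ and $5\sigma=5\sqrt{dk\log6/m}\le7\sqrt{dk/m}$. Take the infimum over $A$ and $k$.

*Eq. (4).* Let $h$ minimize $R_T$ and return $g\sim\mu_h$. By Theorem 3,
$$R_S(\mu_h)\le\Phi(T)+\big(1+\rho(S,T)/\epsilon\big)\omega\le\Phi(S)+2\big(1+\rho(S,T)/\epsilon\big)\omega.$$
Hence $\mathbb E[R_{\mathcal D}(g)-\Phi(\mathcal D)]\le u(m)+4\omega$. Moreover, $\mathbb E[R_T(g)-\Phi(T)]\le\omega$ and $\mathbb E|\Phi(\mathcal D)-\Phi(T)|\le u(m)+2\omega$. Substituting in (5) gives $3u(m)+12\omega$. ∎
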